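# The Error Floor of Semi-Definite Non-Line-of-Sight Localization on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-definite relaxation of Ekambaram, Fanti and Ramchandran recovers a network from positively biased distances when its line-of-sight part is non-contractible. We bound the error of the relaxation without this hypothesis. Consider $N$ agents placed uniformly at random in a cube of side $L$ in $\mathbb R^k$, $k\ge2$, with unit communication radius, density $\Delta\ge1$ and $M$ anchors. Suppose that $M\le (L/(C\Delta\log^2N))^{k-1}$ and that there is no thermal noise. We show that with high probability, wherever the anchors are placed, most agents have worst-case error at least $\exp(-CM^{1/k}\Delta^2\log N)$ over the optimal solutions. In the plane the exponent is optimal up to a factor $O(\log^4N)$. Specifically, suppose that $\Delta\ge C\log^2N$, that the anchors form a grid with $C\le M\le L^2$, and that links are biased independently with a fixed probability less than one. Then with high probability every optimal solution locates the agents away from the boundary to within $\exp(-c\sqrt M\Delta^2/\log^3N)$, plus a polynomial in $N$ times the thermal noise.

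***Keywords:*** Non-line-of-sight localization, semi-definite programming, random geometric graphs, equilibrium stresses.

## I. Introduction

A sensor network can infer the positions of its nodes from distances measured between nearby pairs and from a few nodes of known position. For unbiased distances, the semi-definite programming (SDP) relaxation of Biswas and Ye [2] is well understood. It is exact on uniquely localizable networks [3], and for random networks there are guarantees of exactness [4] and of stability under noise [5].

A non-line-of-sight (NLOS) link overestimates its distance by an unknown and possibly large amount. Ekambaram, Fanti and Ramchandran [1] handle such links by giving every measurement a non-negative bias variable. They prove that the resulting SDP is exact when the line-of-sight (LOS) network is *non-contractible*, meaning that the nodes cannot be relocated without lengthening some link. They ask which networks have this property and whether the relaxation tolerates thermal noise.

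Without thermal noise, their SDP has the same position estimates as the convex feasibility problem of Doherty, Pister and El Ghaoui [6]. Tseng [7] gives error bounds for those nodes that the associated cone program positions uniquely. These results leave open how far off the remaining nodes can be. Error bounds for shortest-path methods on random networks are available [8], but they are only polynomially small. We know of no earlier estimate of the rate at which the error of the relaxation vanishes on contractible random networks.

We determine this rate in the plane, up to logarithmic factors in the exponent, under the assumptions of Theorems 1 and 2. With $M$ well placed anchors and mean degree of order $\Delta$, the number of correct digits is about $\sqrt M\Delta^2$, and no placement does better as long as $M$ is below an explicit bound. In that range most agents are not recovered exactly, although their error is extremely small. The lower bound on the error holds in every dimension $k\geq 2$. In the same range it shows that perimeter anchors, which are used in the simulations of [1], give only about $\Delta^2$ digits.

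Several ideas are borrowed. Certifying uniqueness by a positive equilibrium stress is due to Connelly [9]. The spreading of slack from a large hole was studied for membranes with Poisson holes by Menshikov, Rybnikov and Volkov [10] and by Early and Volkov [11]. Those works concern the existence of tension rather than the size of a displacement. Our path count is of the kind used in Lipschitz percolation [12], and radial barriers and chains of balls are classical tools for Harnack inequalities.

## II. Problem Setup

The agents $x_1,\dots,x_N$ are independent and uniform in $Q=[0,L]^k$, where $k\ge2$ and $L\geq 2$. Their density is $\Delta=N/L^k\ge1$. The anchors form a set $\mathcal A\subset Q$ of $M\ge1$ known points. Two nodes, not both anchors, are joined by an edge if their distance $d_{ij}$ is at most $1$. The mean degree among agents is therefore of order $\Delta$.

As in [1], each edge carries a measurement
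$$\tilde d_{ij}^{\,2}=d_{ij}^2+b_{ij}+n_{ij}.$$
The bias $b_{ij}$ is zero on LOS edges and is an arbitrary non-negative number on NLOS edges. The term $n_{ij}$ is thermal noise, and we put $\nu=(\sum n_{ij}^2)^{1/2}$.

A *configuration* $y$ assigns a point $y_i\in\mathbb R^k$ to each node and leaves the anchors in place. The true configuration is $x$. Balls $B(z,\rho)$ are open, and the positive constants $c,C$ may change from line to line.

## III. Error of the SDP Relaxation

Let $X$ be the matrix whose rows are the estimates $y_i$ of the agents. Put $D_{ij}=Y_{ii}-2Y_{ij}+Y_{jj}$ for two agents, and $D_{ij}=Y_{ii}-2y_i\cdot x_j+|x_j|^2$ for an agent $i$ and an anchor $j$. Algorithm 1 of [1] is
$$\underset{X,\,Y,\,\hat b}{\text{minimize}}\ \sum_{ij}\big(D_{ij}-\tilde d_{ij}^{\,2}+\hat b_{ij}\big)^2\quad\text{subject to}\quad \hat b_{ij}\ge0,\quad Y\succeq XX^T.\tag{1}$$
We define $\operatorname{err}_i$ as the supremum of $|y_i-x_i|$ over the optimal solutions of (1). It vanishes for every agent if $\nu=0$ and the LOS network is non-contractible.

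**Lemma 1.** *(a) If $\nu=0$, every configuration with $|y_i-y_j|\le d_{ij}$ on all edges is part of an optimal solution. (b) For any $\nu$, every optimal solution has $|y_i-y_j|^2\le d_{ij}^2+2\nu$ on all LOS edges.*

*Proof.* For (a), take $Y=XX^T$ and $\hat b_{ij}=\tilde d_{ij}^{\,2}-|y_i-y_j|^2$. The cost is zero. For (b), the true locations and biases have cost $\nu^2$, so every residual of an optimal solution is at most $\nu$. Now use $|n_{ij}|\le\nu$ and $|y_i-y_j|^2\le D_{ij}$, which follows from $Y\succeq XX^T$. ∎

### A. Lower bound

The following picture explains the role of $\Delta^2$. Push the agents away from a point $z$, by an amount that decays like the $p$-th power of the distance from $z$. Radial lengths shrink about $p$ times as fast as tangential lengths grow. So an edge is lengthened only if it is within an angle of about $p^{-1/2}$ of being tangential. When $p\gg\Delta^2$, such edges form small clusters, which can be repaired one at a time. Thus slack near $z$ spreads to twice the distance at the price of a factor $e^{-O(p)}$.

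*Definition:* The *slack* of an edge in a configuration $y$ is $d_{ij}^2-|y_i-y_j|^2$. For $0<\zeta\le1$, a ball is *$\zeta$-loose* if some configuration has non-negative slack on all edges, and slack at least $\zeta$ on every edge with an endpoint whose true location is in the ball.

**Theorem 1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. There is $C=C(k,\varepsilon)$ such that the following holds with probability at least $1-C/N$. Let $\nu=0$. For every anchor set with*
$$M\le\Big(\frac{L}{C\Delta\log^2N}\Big)^{k-1}$$
*and every choice of biases, all but $\varepsilon N$ agents satisfy*
$$\operatorname{err}_i\ge\exp\big(-CM^{1/k}\Delta^2\log N\big).$$
*If the anchors all lie on the boundary of $Q$, then $M^{1/k}$ may be replaced by $\log N$.*

The anchors may be chosen with knowledge of the agents, and the biases may all be zero.

*Proof.* We may assume that $N$ is large. For a small constant $c_0=c_0(k)\le1$, set
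$$h=c_0/\Delta,\qquad m=\lceil3\log N\rceil,\qquad p=120m/h^2,\qquad \rho_0=3pmh=360m^2/h.$$

*Step 1: the random event.* Let $\mathcal Z=\mathbb Z^k\cap[-(k+1)L,L]^k$. Given $z\in\mathcal Z$, write $f_i=|x_i-z|$. A step from an agent $i$ to an adjacent agent $j$ is *slow* if $f_j\le f_i+h$. With probability at least $1-C/N$, the following three statements hold.

1. For no $z\in\mathcal Z$ is there a path $i_0,\dots,i_m$ of distinct agents with all steps slow and $f_{i_m}\ge f_{i_0}$.
2. Any two agents are at distance at least $N^{-2}$.
3. Each column $[0,L]\times(a+[0,1)^{k-1})$, $a\in\mathbb Z^{k-1}$, contains at most $2\Delta L$ agents.

The second is a union bound. The third follows from Chernoff's bound, because the hypothesis on $M$ forces $L\ge\log^2N$.

For the first, note that the part of any sphere inside a unit ball has area at most $C$. Hence
$$\mathbb E\big[e^{(f_j-f_i)/h}\,\mathbf 1\{i\to j\text{ is a slow step}\}\,\big|\,x_i\big]\le \frac C{L^k}\int_{-\infty}^he^{t/h}\,dt\le\frac1{eN}$$
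if $c_0$ is small. Along a forbidden path the product of the exponentials is at least $1$. The expected number of forbidden paths is therefore at most $|\mathcal Z|N^{m+1}(eN)^{-m}\le C/N$.

*Step 2: doubling a loose ball.* Let $z\in\mathcal Z$ and $\rho_0\le\rho\le\operatorname{dist}(z,\mathcal A)/10$. We claim that
$$B(z,\rho)\text{ is $\zeta$-loose}\quad\Longrightarrow\quad B(z,2\rho)\text{ is $\zeta e^{-2p}$-loose}.\tag{2}$$

Translate so that $z=0$. Let $S$ be the set of agents reachable by zero or more slow steps from the agents in $B(0,2\rho)$. A shortest path to a member of $S$ has only its first agent in that ball, so it has fewer than $m$ steps by statement 1. Thus $f_i\le2\rho+mh\le3\rho$ on $S$. In particular, no member of $S$ is adjacent to an anchor.

Call an edge between agents *flat* if $|f_i-f_j|\le h$, and call the components of the graph of flat edges *clusters*. The set $S$ is a union of clusters. A flat path is slow in both directions, so it has fewer than $m$ steps. Choose a representative in each cluster, and let $i^*$ be the representative for $i$. Then $|x_i-x_{i^*}|\le m$ and $|f_i-f_{i^*}|\le mh$.

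Put $w_i=\min\{1,(\rho/(2f_i))^p\}$. We have $|\log w_i-\log w_{i^*}|\le2pmh/\rho<\log2$. Define
$$u_i=w_ix_i-4w_{i^*}(x_i-x_{i^*})\quad(i\in S),\qquad u_i=0\quad(i\notin S).$$
The second term, which we call the correction, has norm at most $8mw_i$.

Consider an edge $ij$ with $f_i\le f_j$, and put $e=x_j-x_i$. In all cases $|u_j-u_i|\le7\rho w_i$. Suppose that the edge meets $S$ and that $f_i\ge\rho$. Then $i\in S$, since the step from $j$ to $i$ is slow. We show that
$$(u_j-u_i)\cdot e\le-w_i|e|^2\le-w_iN^{-4},\tag{3}$$
using the identity
$$(w_jx_j-w_ix_i)\cdot e=\tfrac12(w_i+w_j)|e|^2-\tfrac12(w_i-w_j)(f_j^2-f_i^2).\tag{4}$$

- If the edge is flat, (4) is at most $w_i|e|^2$. The corrections contribute $-4w_{i^*}|e|^2\le-2w_i|e|^2$.
- If it is not flat and $j\in S$, then $f_j^2-f_i^2\ge2\rho h$ and $w_j/w_i\le(1+h/(3\rho))^{-p}\le1-ph/(6\rho)$. So (4) is at most $w_i(1-ph^2/6)=w_i(1-20m)$. The corrections contribute at most $16mw_i$.
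- If it is not flat and $j\notin S$, the main term is $-w_ix_i\cdot e=-\frac12w_i(f_j^2-f_i^2-|e|^2)\le w_i(1-\rho h)$, and $\rho h\ge360m^2$. The correction contributes at most $8mw_i$.

This proves (3). Now let $y'=x+\tau u$ with $\tau=\zeta N^{-4}/(49\rho^2)$. The slack of an edge in $y'$ is
$$-2\tau(u_j-u_i)\cdot e-\tau^2|u_j-u_i|^2.$$
This is at least $\tau w_iN^{-4}$ on the edges covered by (3), at least $-\zeta/2$ on the edges with an endpoint in $B(0,\rho)$, and zero on all others.

Average $y'$ with a configuration witnessing that $B(0,\rho)$ is $\zeta$-loose. Slack is concave in the configuration, so all slacks of the average are non-negative. On the edges with an endpoint in $B(0,2\rho)$ they are at least
$$\min\{\zeta/4,\ \tau4^{-p}N^{-4}/2\}\ge\zeta e^{-2p},$$
because $\rho\le CN$ and $p\ge360\log N$. This proves (2).

*Step 3: a chain of balls.* Write $\rho(z)=\operatorname{dist}(z,\mathcal A)/10$. Take $a\in\mathbb Z^{k-1}\cap[0,L]^{k-1}$ such that $\rho\ge\rho_0$ on the line $\mathbb R\times\{a\}$. Put $z_0=(-\lceil kL\rceil,a)$, and obtain $z_{j+1}$ by increasing the first coordinate of $z_j$ by $\lfloor\rho(z_j)/2\rfloor$. Let $z_n$ be the last point with first coordinate at most $L$.

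The ball $B(z_0,\rho(z_0))$ misses $Q$, so it is $1$-loose. Also $B(z_{j+1},\rho(z_{j+1}))\subset B(z_j,2\rho(z_j))$. By (2), each of the balls $B(z_j,2\rho(z_j))$, $j\le n$, is $\zeta$-loose with $\zeta=e^{-2p(n+1)}$. These balls cover the column of $a$.

In a witnessing configuration, an agent in a $\zeta$-loose ball can be moved by $\zeta/3$ in any direction without making a slack negative. By Lemma 1(a), every agent of the column has
$$\operatorname{err}_i\ge\tfrac13e^{-2p(n+1)}.\tag{5}$$
Each step of the chain contributes at least a constant to
$$I(a)=\int_{-\lceil kL\rceil}^{L}\frac{dt}{\operatorname{dist}((t,a),\mathcal A)},$$
so $n\le CI(a)$.

*Step 4: most chains are short.* The requirement $\rho\ge\rho_0$ excludes at most $CM\rho_0^{k-1}$ values of $a$. This is at most $\varepsilon L^{k-1}/4$ by the hypothesis on $M$. For the other values, split the region of integration at distance $s=LM^{-1/k}$ from the anchors to get
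$$\sum_aI(a)\le2\int_{[-(k+1)L,\,2L]^k}\frac{dz}{\operatorname{dist}(z,\mathcal A)}\le C\Big(\frac{L^k}s+Ms^{k-1}\Big)\le CL^{k-1}M^{1/k}.$$
By Markov's inequality, $I(a)\le CM^{1/k}/\varepsilon$ outside a further $\varepsilon L^{k-1}/4$ values. The excluded columns contain at most $\varepsilon N$ agents. Since $p\le C\Delta^2\log N$, the first assertion follows from (5).

If $\mathcal A\subset\partial Q$, replace the second exclusion by that of the $a$ within $c\varepsilon L$ of the boundary of $[0,L]^{k-1}$. On each remaining line, the distance to $\mathcal A$ is at least $\max\{1,\min(|t|,|L-t|,c\varepsilon L)\}$. Hence $I(a)\le C\log N$. ∎

### B. Upper bound

We now show that the relaxation nearly attains this bound in the plane. Here each pair of nodes is marked NLOS with probability $\alpha$, independently of the other pairs and of the locations.

**Theorem 2.** *Let $k=2$, and fix $\alpha\in[0,1)$ and $\varepsilon\in(0,1/2)$. There are $c,C>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Suppose that $\Delta\ge C\log^2N$ and that the anchors form the regular $\sqrt M\times\sqrt M$ grid spanning $Q$, with $C\le M\le L^2$. Then with probability at least $1-1/N$, for all biases on the NLOS edges and all thermal noise, every agent at distance at least $\varepsilon L$ from $\partial Q$ satisfies*
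$$\operatorname{err}_i\le\exp\Big(-\frac{c\sqrt M\,\Delta^2}{\log^3N}\Big)+N^C\nu.$$

The proof is in the appendix. Its idea is to build an explicit framework in equilibrium between eight anchors and to replace each vertex by three nearby agents. The replacement creates an error at each vertex. A nearby cell of the framework absorbs this error, provided the cell is wide enough to be resolved by the agents. Cells are too narrow only at the rim. We let the tension decay towards the rim through about $\Delta^2$ nested copies, each supported by the next, so that only an exponentially small error is left over. The estimate is then iterated across the grid.

*Remark:* When both theorems apply and $\nu=0$, the best value of $\log(1/\operatorname{err}_i)$ for the median agent, over all anchor placements, lies between $c\sqrt M\Delta^2/\log^3N$ and $C\sqrt M\Delta^2\log N$. For anchors on the perimeter it is at most $C\Delta^2\log^2N$.

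*Remark:* Every configuration constructed for Theorem 1 explains the measurements on the given graph with non-negative biases. The ambiguity is therefore shared by any method that treats the graph as given and assumes only the sign of the biases. Theorem 1 does not restrict methods that also exploit the presence of many exactly unbiased links.

## IV. Conclusion

In the range of Theorem 1, the exactness guarantee of [1] cannot be extended to random networks, whatever the anchor placement. For planar networks with grid anchors and $\Delta\ge C\log^2N$, Theorem 2 replaces it in the interior by an approximate guarantee. Its exponent is optimal in that range up to logarithmic factors, and its dependence on thermal noise is linear.

We have not proved a matching upper bound for $k\ge3$. The correct power of $\log N$ in the plane also remains open, and we have not tried to optimize the factor $N^C$ multiplying the noise.

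## Appendix: Proof of Theorem 2

The auxiliary symbols from the proof of Theorem 1 are reused here with new meanings. We fix, in this order:

- a small $c_1>0$;
- a small $\theta>0$ with $1/\theta$ an integer;
- a small $\eta>0$ and a large integer $J$;
- a large $K$, which depends on $\alpha$;
- the constant in the hypotheses of the theorem, which forces $M$ and $N$ to be large.

The constants $c,C$ and those implicit in $\asymp$ may depend on $c_1$ only. Dependence on $\theta$ is shown by a subscript.

Let $d\ge1$ be the grid spacing and let $\ell=4Jd$. Rescale all lengths by a factor in $[10,20]$ so that $\ell$ is an even integer. Nodes within distance $10$ are now in range, the density is at least $\Delta/400$, and $\nu$ changes by a bounded factor. Since $M$ is large, $\ell\le20\sqrt N$. Put $\mu=c_1\theta\ell$. For large $J$ we have $\mu\ge d\ge10$.

Let $P$ be the power of two in $[N^{10},2N^{10})$. Let $h$ be the multiple of $2\pi/P$ nearest to $K\log^{3/2}N/\Delta$, and put
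$$h'=h/\sqrt{\log N},\qquad T=h^{-2}.$$
Then $1/N\le h'\le h\le\theta^2$, and $T/\log N$ may be assumed to exceed any given constant.

### A. A framework in equilibrium

A *beam* joins two anchors at distance $\ell$. Use coordinates $(z,t)$ in which they are $(0,0)$ and $(\ell,0)$, and write $\bar z=\min(z,\ell-z)$. Define
$$G(z)=z\Big(1+\frac{\log(1+z)}{\log N}+\frac z\ell\Big),\qquad g(z)=\theta\Big(G(\bar z)-\frac{G'(\ell/2)}{2\mu}\big(\bar z-\tfrac\ell2+\mu\big)_+^2\Big),$$
$$\lambda_z=\frac1{10(1+\bar z)}\sqrt{\frac1{\log N}+\frac{1+\bar z}\ell}.$$
The function $g$ is $C^1$ and piecewise smooth. With constants independent of $c_1$,
$$g\asymp\theta\bar z,\qquad|g'|\le C\theta,\qquad g''\asymp\theta(1+\bar z)\lambda_z^2\ \text{ when }|z-\ell/2|>\mu.\tag{6}$$
Moreover, $|g''|\le C/\ell$ when $|z-\ell/2|\le\mu+2$.

The *layers* are the numbers $z\in\theta\mathbb Z\cap(0,\ell)$. A layer is *turning* if $|z-\ell/2|<\mu+1$, and *ordinary* otherwise. The *fibers* are the pairs $(s,\varphi)$ with $s\in P^{-1}\mathbb Z\cap[1,3]$ and $\varphi\in(2\pi/P)\mathbb Z$ modulo $2\pi$. Each layer and fiber give a vertex at
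$$\big(z,\ g(z)\,s\cos\varphi\big).$$
Distinct vertices may have the same position. Put $w(s)=\min\{1,e^{-T(s-2)}\}$. There are two kinds of weighted edges.

*Long edges.* Join the vertex in layer $z$ to the vertices of its fiber at $z^-=\max(z-1,0)$ and $z^+=\min(z+1,\ell)$, with weights $w(s)/|z^\pm-z|$. The values $0$ and $\ell$ stand for the anchors.

*Rungs.* In layer $z$, join $(s,\varphi)$ to $(s,\varphi\pm\delta)$ for each $\delta$ in a set $\mathcal D_z$ of numbers of the form $2\pi2^{-j}$. In an ordinary layer, $\mathcal D_z$ consists of the three such numbers in $(\lambda_z/8,\lambda_z]$. In a turning layer it consists of the largest one with $3\delta\max g\le1/4$. Thus turning rungs have length at most $1/4$ and $\delta\asymp1/(\theta\ell)$. The weight of a rung is
$$\frac{w(s)\,\kappa_z}{2|\mathcal D_z|\,g(z)(1-\cos\delta)},\qquad\text{where}\quad \kappa_z=\frac{g(z^+)-g(z)}{z^+-z}-\frac{g(z)-g(z^-)}{z-z^-}.$$

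Write $\omega$ for the weights. At every vertex $p$ other than an anchor,
$$\sum_{p'}\omega_{pp'}(p'-p)=0.\tag{7}$$
Indeed, the long edges contribute $(0,w(s)\kappa_zs\cos\varphi)$. The rungs contribute its negative, because $\cos(\varphi+\delta)+\cos(\varphi-\delta)=2\cos\delta\cos\varphi$.

The number $\kappa_z$ is $(z^+-z^-)/2$ times a weighted average of $g''$ on $[z^-,z^+]$. Consequently,
$$c\,w(s)\le\omega\le C_\theta w(s)\ \text{ on long edges and ordinary rungs},\qquad|\omega|\le C\theta\ \text{ on turning rungs}.\tag{8}$$

Turning rungs can have negative weight, and we compensate for them with other beams. Take a square of side $\ell/4$ whose corners are grid points. Run one beam along the line of each side, with its quarter point $z=\ell/4$ at one corner and its midpoint at the next corner in cyclic order. The midpoint of each beam is then the quarter point of the next beam, which is perpendicular to it. All eight endpoints are grid points. We call the four beams a *framework*, and use only frameworks lying at distance more than $1$ inside $Q$. Altogether these have at most $N^C$ vertices.

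### B. Assigning cells to vertices

A *cell* consists of the four vertices with fibers $(s,\varphi)$ and $(s,\varphi+\delta)$ in ordinary layers $z$ and $z+1$, where $\delta\in\mathcal D_z\cap\mathcal D_{z+1}$. Its sides are two long edges and two rungs. Each edge is a side of at most six cells. Across three ordinary layers $z-1,z,z+1$, the number $\lambda$ changes by a factor at most $4$, so their sets $\mathcal D$ have a common element.

A cell is *thick* if $|\sin(\varphi+\delta/2)|\ge(h+\delta)/4$. By (6), its rung in layer $z$ then has length
$$W\ge c\,g(z)\,\delta(h+\delta)\ge c_\theta\Big(h'+\max_{[z,z+1]}g''\Big).\tag{9}$$
The *frame* of a thick cell is the affine coordinate system in which its corners are $(0,0),(0,1),(1,\chi),(1,0)$, where $\chi=g(z+1)/g(z)\in[c_\theta,C_\theta]$.

We now assign a thick cell, called its *home*, to all vertices except some of very small weight. There are four cases.

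**(i) Ordinary layer, $\operatorname{dist}(\varphi,\pi\mathbb Z)\ge h$.** Moving $\varphi$ away from the nearest multiple of $\pi$ gives a thick cell with this vertex as a corner. We take it as the home.

**(ii) Ordinary layer, $\operatorname{dist}(\varphi,\pi\mathbb Z)<h$, $s\le5/2$.** The *twin* of the vertex is the vertex of the same layer with $\varphi'=\varphi+3h$ and with $s'$ equal to $s\cos\varphi/\cos\varphi'$ rounded up to a multiple of $1/P$.

Since $1\le\cos\varphi/\cos\varphi'\le1+Ch^2$, distinct vertices have distinct twins, and $s\le s'\le s+Ch^2\le3$. As $T=h^{-2}$, this gives $w(s)\le Cw(s')$. The twin is of type (i) and lies within $g(z)/P$ of the vertex. We give the vertex the home of its twin.

**(iii) Ordinary layer, $\operatorname{dist}(\varphi,\pi\mathbb Z)<h$, $s>5/2$.** These vertices receive no home. They have $w(s)\le e^{-T/2}$.

**(iv) Turning layer.** The home will be in the next beam, and we use the coordinates of that beam. Consider any point $(z,t)$ with
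$$|z-\ell/4|\le\ell/10,\qquad|t|\le2\mu.\tag{10}$$
Let $n$ be the layer nearest to $z-1/2$, and fix one $\delta\in\mathcal D_n\cap\mathcal D_{n+1}$ for each $n$. Say that a cell between $n$ and $n+1$ with this $\delta$ *serves* the point if $s\in[1,2]$, $\varphi\in[\pi/4,3\pi/4]$, and the midpoint of its rung in layer $n$ is within $c_1\theta$ of $(n,t)$.

Here $g\asymp\theta\ell$ and $\delta\asymp1/\ell$. For each $s$, as $\varphi$ varies, the midpoint sweeps an interval containing $[-3\mu,3\mu]$ in steps of at most $C\theta\ell/P$, provided $c_1$ is small. So at least $cP^2/\ell$ cells serve the point.

A serving cell is thick, and its sides have weight at least $c$. Its width is of order $\theta$ and its long sides have slope $O(\theta(c_1+1/\ell))$, with constants independent of $c_1$. For small $c_1$ and large $\ell$, it therefore contains $[n,n+1]\times[t-c\theta,t+c\theta]$. Hence, in its frame, the segment $[z-\frac14,z+\frac14]\times\{t\}$ lies inside the cell at distance at least $c$ from the boundary. Also $\chi\asymp1$.

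The turning vertices of the preceding beam satisfy (10), with $t\in\theta\mathbb Z$. For those with a given pair $(n,t)$, the value of $s\cos\varphi$ lies in an interval of length $C/\ell$. There are at most $CP^2/\ell$ such fibers: count with $\varphi$ fixed where $|\cos\varphi|\ge1/2$, and with $s$ fixed elsewhere. Different pairs $(n,t)$ are served by different cells, since $c_1<1/2$.

We can thus give each turning vertex a serving cell as its home, using each cell at most $C$ times. Both rungs at the vertex lie in the segment just described.

### C. Replacing vertices by agents

Let $U_1,U_2,U_3$ be the discs of radius $\eta/100$ around the corners of an equilateral triangle with center $0$ and circumradius $\eta/2$. For a vertex $p$ in an ordinary layer, let $F_p$ be the matrix with columns $(1,g'(z)s\cos\varphi)$ and $(0,h')$. In a turning layer let $F_p=\theta I$.

A *triple* for $p$ consists of one agent in each of the three ellipses $p+F_pU_j$. There are two exceptions: a vertex of type (ii) uses the triple of its twin, and an anchor is represented by itself. In all cases $p$ is a convex combination
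$$p=\sum_i\beta_p(i)\,x_i$$
of its representatives, with all coefficients at least $1/4$.

By (9), the triples of the corners of a thick cell lie within $C_\theta\eta$ of those corners in the frame of the cell. To see this, note that the first column of $F_p$ differs from either long side by a transverse vector of length at most $C_\theta W$, and that $h'\le C_\theta W$. Passing to a twin changes positions and directions by $O(\ell/P)$, which is negligible compared with $\eta h'$.

Call two nodes *linked* if they are equal or are joined by a LOS edge. A *target* is an agent satisfying (10) for the first beam of the framework. We give a target a serving cell as its home.

**Lemma 2.** *With probability at least $1-1/N$, every agent has a LOS path to an anchor. Moreover, for every framework and every target, the triples can be chosen so that the following nodes are linked:*

1. *the representatives of the two ends of any edge;*
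2. *the representatives of any two corners of a cell;*
3. *the representatives of a turning vertex and of its rung neighbors, with those of the corners of its home;*
4. *the target, with the representatives of the corners of its home.*

*Proof.* All these pairs are within distance $10$. Each triple is used by at most two vertices, and each cell is home to a bounded number of vertices. So each agent to be chosen has to be linked to at most $D$ others, for a constant $D$.

We can choose the agents greedily, allowing repetitions, provided that for every ellipse and every set of at most $D$ nodes, some agent in the ellipse has a LOS mark with all of them. Each ellipse has area at least $c\eta^2h'$. For a given ellipse and set, the failure probability is at most
$$\exp\big(-c(1-\alpha)^D\eta^2h'\Delta\big)\le N^{-c(1-\alpha)^D\eta^2K}.$$
There are at most $N^C$ ellipses and sets, since $M\le N$. A large $K$ therefore suffices. Including the unit discs in $Q$ with integer centers in the union bound gives the paths to an anchor. ∎

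Fix such triples and an optimal solution of (1), and put $v_i=y_i-x_i$. By Lemma 1(b), linked nodes satisfy
$$q(i,j):=-(v_i-v_j)\cdot(x_i-x_j)\ge-\nu.$$
For vertices $p,p'$ define
$$u(p)=\sum_i\beta_p(i)v_i,\qquad\gamma(p)=-\sum_i\beta_p(i)\,v_i\cdot(x_i-p),\qquad q(p,p')=-(u(p)-u(p'))\cdot(p-p').$$
Both $u$ and $\gamma$ vanish at anchors. If $pp'$ is an edge or a diagonal of a cell, expanding the products gives
$$S(p,p'):=\sum_{i,j}\beta_p(i)\beta_{p'}(j)\big(q(i,j)+\nu\big)=q(p,p')+\gamma(p)+\gamma(p')+\nu\ \ge\ 0.\tag{11}$$

A *rigid field* is a map $R(x)=\Omega x+b$ with $\Omega$ skew-symmetric. The quantities $q$, $\gamma$ and $S$ are unchanged when a rigid field is subtracted from $v$. They are also unchanged under the substitution $x\mapsto Fx+b$, $v\mapsto F^{-T}v$, which preserves the class of rigid fields. We use this substitution whenever we work in a frame.

**Lemma 3.** *For every $H\ge1$ there are $\eta_H,C_H>0$ with the following property. Work in the frame of a thick cell with $1/H\le\chi\le H$, and suppose that its triples lie within $\eta'\le\eta_H$ of their corners. Let $\Sigma$ be $\nu$ plus the sum of $S$ over the four sides. Then some rigid field $R$ satisfies*
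$$|v_i-R(x_i)|\le C_H\Sigma$$
*for the twelve representatives. The same bound holds for any agent that is linked to all twelve and lies inside the cell at distance at least $1/H$ from its boundary.*

*Proof.* Constants in this proof depend on $H$. Let $Z=\min_R\max_i|v_i-R(x_i)|$, where $i$ ranges over the twelve representatives, and subtract a minimizing field. Then $|\gamma(p)|\le\eta'Z$ at each corner.

Number the corners cyclically as in the definition of the frame. The coefficients $(a_1,\dots,a_4)=(\chi,-\chi,1,-1)$ satisfy $\sum a_j=0$ and $\sum a_jp_j=0$. Hence
$$\sum_{j<l}a_ja_l\,q(p_j,p_l)=0.$$
The diagonals have positive coefficients and the sides have negative ones. By (11), both diagonals therefore have $S\le C(\Sigma+\eta'Z)$. The terms defining $S$ are non-negative and have coefficients at least $1/16$. So
$$|q(i,j)|\le C(\Sigma+\eta'Z)$$
whenever $i$ and $j$ represent different corners.

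Choose representatives $i_1,i_2$ of $p_1,p_2$. Take the rigid field that agrees with $v$ at $i_1$, and also at $i_2$ in the direction perpendicular to $x_{i_2}-x_{i_1}$. Its error at $i_2$ is at most $C|q(i_1,i_2)|$.

The values of $q$ with $i_1$ and $i_2$ then bound the error at each representative of $p_3$ and $p_4$ in two directions, whose angle is bounded away from $0$ and $\pi$. These representatives in turn bound the errors at those of $p_1$ and $p_2$. Thus $Z\le C(\Sigma+\eta'Z)$, and $Z\le C\Sigma$ if $\eta'$ is small.

For a further agent $i$ as in the statement, the inequality $q(i,j)\ge-\nu$ gives $v_i\cdot(x_j-x_i)\ge-C\Sigma$ for all twelve $j$. Their convex hull contains the disc of radius $1/(2H)$ around $x_i$. Hence $|v_i|\le C\Sigma$. ∎

### D. The energy estimate

Let $V$ be the largest $|v_i|$ among the representatives. Let $E=\sum_e\omega_eS(e)$, summed over all edges of the framework except the turning rungs. Every term of this sum is non-negative.

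**Lemma 4.** $E\le N^C(e^{-T/2}V+\nu)$.

*Proof.* By (7), and because $u$ vanishes at anchors, the sum of $\omega_eq(e)$ over all edges is zero. Let $\omega(p)$ be the sum of the absolute weights at $p$. Then (11) gives
$$E\le\sum_{e\text{ a turning rung}}|\omega_e|S(e)+\sum_p\omega(p)|\gamma(p)|+N^C\nu.$$

For a vertex of type (i) or (ii), Lemma 3 gives $|\gamma(p)|\le C_\theta\eta\Sigma$, with $\Sigma$ taken for its home. By (8) and $w(s)\le Cw(s')$, each side of the home has weight at least $c_\theta\omega(p)$. A cell is home to at most eight such vertices. They therefore contribute at most $C_\theta\eta E+N^C\nu$.

The vertices of type (iii) have $|\gamma(p)|\le V$, and contribute at most $N^Ce^{-T/2}V$.

For a turning vertex, Lemma 3 applies to its home with $H$ independent of $\theta$, once $\eta$ is small in terms of $\theta$. It covers the representatives of the vertex and of its rung neighbors. Hence $|\gamma(p)|\le C\eta\Sigma$, and $S(e)\le C\Sigma$ for both rungs at $p$. Here $\omega(p)\le C$ and $|\omega_e|\le C\theta$. The sides of the home have weight at least $c$, and each home is used at most $C$ times. So the turning vertices and rungs contribute at most $C(\eta+\theta)E+N^C\nu$.

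Altogether,
$$E\le(C\theta+C_\theta\eta)E+N^C(e^{-T/2}V+\nu).$$
Choosing first $\theta$ and then $\eta$ makes the coefficient of $E$ on the right at most $1/2$. ∎

### E. From energy to location error

Let $i$ be the target, and let $a$ be the anchor at $z=0$ of the first beam. We claim that
$$|v_i\cdot(x_i-a)|\le N^C(E+\nu).\tag{12}$$

Let $(s,\varphi)$ be the first fiber of the home of $i$, so that $s\le2$ and $\varphi\in[\pi/4,3\pi/4]$. Follow the long edges of this fiber back towards $a$, and consider the cells along them with fibers $(s,\varphi)$ and $(s,\varphi+\delta)$. They are thick, and $\Sigma\le C(E+\nu)$ for each of them by (8).

Two such cells on the same long edge share that edge. On consecutive long edges there are two that share a rung, because the three sets $\mathcal D$ involved have a common element. We obtain a chain of at most $2\ell$ cells, consecutive ones sharing a side, from the home of $i$ to a cell whose first layer lies in $(0,1]$.

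Return to Euclidean coordinates. By (9), all these cells have sides of length at least $N^{-2}$, and their frames distort lengths by at most $N^C$. The rigid fields that Lemma 3 gives for consecutive cells agree up to $N^C(E+\nu)$ at the two shared corners. They therefore agree up to $N^C(E+\nu)$ throughout $Q$. Adding these differences, we find one rigid field $R$ that approximates $v$ to within $N^C(E+\nu)$ both at $i$ and on the last cell.

Two corners $p,p'$ of the last cell are joined to $a$ by edges of weight at least $1$. Their representatives $j$ thus have $|v_j\cdot(x_j-a)|\le C(E+\nu)$. For every point $x$,
$$R(x)\cdot(x-a)=R(a)\cdot(x-a).$$
So $R(a)\cdot(p-a)$ and $R(a)\cdot(p'-a)$ have absolute value at most $N^C(E+\nu)$. The triangle $app'$ has area at least $N^{-3}$, whence $|R(a)|\le N^C(E+\nu)$. The same identity at $x_i$ now proves (12).

Finally, let $i$ be any agent at distance at least $2\ell$ from $\partial Q$. Take the nearest grid point as the quarter point of the first beam. Since $d\le\mu$, the agent is a target. The framework and its triples lie within $3\ell/2$ of $x_i$, and hence inside $Q$.

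Apply (12) once with a horizontal first beam and once with a vertical one. The two vectors $x_i-a$ are nearly perpendicular and have length about $\ell/4$. Since $T/\log N$ is large, Lemma 4 yields
$$|v_i|\le e^{-T/4}\max_{|x_j-x_i|\le2\ell}|v_j|+N^C\nu.\tag{13}$$

Every agent has a LOS path to an anchor, so Lemma 1(b) gives $|v_j|\le CN(1+\nu)$ for all $j$. For an agent as in the theorem, (13) can be iterated at least
$$\Big\lfloor\frac{\varepsilon(\sqrt M-1)}{8J}\Big\rfloor\ge\max\Big\{1,\frac{\varepsilon\sqrt M}{16J}\Big\}$$
times, because $M$ is large. We conclude that
$$|v_i|\le\exp\Big(-\frac{\varepsilon\sqrt M\,T}{128J}\Big)+N^C\nu.$$
Since $T\ge\Delta^2/(2K^2\log^3N)$, this proves Theorem 2. ∎
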